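\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\gG}{\mathfrak{g}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{Cutoff for irreducible block Brownian Motions\\ on the Special Unitary Group}
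\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Ulrich proved that the blocks of the Brownian motion on $U(nd)$ converge, as $d\to\infty$, to a free Lévy process on the unitary dual group $U\langle n\rangle$. We show that two moments of such a free process determine the mixing time of its matrix model, up to an additive constant.

Fix hermitian $n\times n$ matrices $h_0,\ldots,h_m$. We study the unitary process driven by $th_0\otimes1+\sum_kh_k\otimes H^k_t$, where the $H^k$ are independent hermitian Brownian motions of size $d$, normalized to have determinant one. It need not be elliptic, reversible or invariant under conjugation. We assume that the noise is not zero and that $h_0,\ldots,h_m$ have no common nontrivial invariant subspace, which is necessary for convergence to the Haar measure of $SU(nd)$. We prove that, as $d\to\infty$, there is a total variation cutoff with a bounded window at time $\lambda^{-1}(\log d+(\ell-1)\log\log d)$. Here $t^{\ell-1}e^{-\lambda t}$ is the order of decay of the two moments. Between time $1$ and the cutoff, we also find the entropy and the Fisher information up to constant factors.
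\end{abstract}

\section{Méliot's result about the Brownian motion on the Special Unitary group}

Throughout, $G=SU(N)$, its Lie algebra is $\gG$ and its Haar probability measure is $\eta$. We write $\Tr$ for the trace, $\tr$ for the normalized trace and $v^\circ=v-\tr(v)1$. The operator norm is $\|v\|$, and
$$\|v\|_2^2=\Tr(v^*v),\qquad\langle v,w\rangle=N\Tr(v^*w),\qquad|v|^2=\langle v,v\rangle .$$
This scalar product defines a bi-invariant metric on $G$, with Laplacian $\Delta$ and quadratic Wasserstein distance $\cW$. If $(Y_a)$ is an orthonormal basis of $\gG$, then
\begin{equation}\label{casimir}
\sum_a[Y_a,[Y_a,Y]]=-2Y\qquad(Y\in\gG),
\end{equation}
so the Ricci curvature is $1/2$. An element $Y\in\gG$ acts on smooth functions by $Yf(g)=\partial_\varepsilon f(ge^{\varepsilon Y})|_{\varepsilon=0}$, and $\nabla f(g)\in\gG$ is defined by $\langle\nabla f,Y\rangle=Yf$. We put $\Ad_gv=gvg^*$.

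For a probability measure $\alpha$ on $G$, let $\TV(\alpha)\in[0,1]$ be its total variation distance to $\eta$ and $\Ent(\alpha)$ its entropy relative to $\eta$. If $A$ and $B$ are independent with laws $\alpha$ and $\beta$, the law of $AB$ is $\alpha*\beta$. Finally $\nu_t$ is the law at time $t$ of the diffusion with generator $\Delta/2$ started at the identity.

\begin{thm}[Méliot \cite{Mel}]
Let $0<\varepsilon<1$. As $N\to\infty$, $\TV(\nu_t)$ tends to $1$ for $t=2(1-\varepsilon)\log N$ and to $0$ for $t=2(1+\varepsilon)\log N$.
\end{thm}

The order $\log N$ goes back to Saloff-Coste \cite{SC}. Méliot's proof expands the heat kernel in characters, and so relies on invariance under conjugation. Salez \cite{Sal} and Pedrotti and Salez \cite{PS} have since proved general cutoff criteria for diffusions with non-negative Bakry--Émery curvature. These do not locate the cutoff, and degenerate diffusions do not satisfy the curvature assumption in general. For degenerate diffusions on a fixed compact group there are precise heat kernel results, for instance \cite{BB} on $SU(2)$ and \cite{BHY} for sub-Laplacians attached to block subgroups. We know of no earlier theorem locating the cutoff for the class of processes studied below.

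We shall work with Fisher information.

\begin{defi}
Let $A$ have law $\alpha$. The score of $\alpha$, if it exists, is the function $\xi_\alpha\in L^2(\alpha;\gG)$ such that $\E\nabla f(A)=-\E[f(A)\xi_\alpha(A)]$ for all smooth $f$. We put
$$I(\alpha)=\E|\xi_\alpha(A)|^2,\qquad J(\alpha)=\max_{|Y|=1}\E\langle\xi_\alpha(A),Y\rangle^2,$$
and $I=J=\infty$ if there is no score. We call $\rho(\alpha)\leq1$ the smallest constant such that $|\E\nabla f(A)|^2\leq\rho(\alpha)\,\E|\nabla f(A)|^2$ for all smooth $f$.
\end{defi}

Thus $I\leq N^2J$, and $J(\alpha)$ is the smallest constant in $|\E\nabla f(A)|^2\leq J\Var f(A)$. The operator $P_\alpha f(g)=\E f(Ag)$ commutes with $\nabla$. Applying the definitions to $f(\cdot\,g)$ gives
\begin{equation}\label{pointwise}
|\nabla P_\alpha f|^2\leq J(\alpha)\big(P_\alpha f^2-(P_\alpha f)^2\big),\qquad|\nabla P_\alpha f|^2\leq\rho(\alpha)P_\alpha|\nabla f|^2 .
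\end{equation}
In particular $\rho(\alpha*\beta)\leq\rho(\alpha)\rho(\beta)$.

We recall some known facts \cite{BGL,OV}. The Pinsker, logarithmic Sobolev, Talagrand and HWI inequalities read
\begin{equation}\label{standard}
\begin{gathered}
2\TV(\alpha)^2\leq\Ent(\alpha)\leq I(\alpha),\\
\cW(\alpha,\eta)^2\leq4\Ent(\alpha),\qquad\Ent(\alpha)\leq\cW(\alpha,\eta)\sqrt{I(\alpha)} .
\end{gathered}
\end{equation}
If $e^u\eta$ is a probability measure and $\mathrm{Hess}\,u\leq1/4$, the Talagrand and logarithmic Sobolev inequalities for $e^u\eta$ give
\begin{equation}\label{BE}
\cW(e^u\eta,\eta)^2\leq16\int|\nabla u|^2\dd\eta .
\end{equation}
De Bruijn's identity is $\Ent(\alpha)=\Ent(\alpha*\nu_s)+\frac12\int_0^sI(\alpha*\nu_r)\dd r$. By Kuwada's duality \cite{Kuw}, the second inequality in \eqref{pointwise} implies
\begin{equation}\label{kuwada}
\cW(\alpha*\beta,\alpha*\beta')\leq\sqrt{\rho(\alpha)}\,\cW(\beta,\beta').
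\end{equation}

Wasserstein contraction was used by Oliveira \cite{Oli} to bound the mixing of Kac's walk. The following lemma obtains it from regularity alone. Its use of a variance to control second derivatives is akin to the projection argument of Johnson and Barron \cite{JB}.

\begin{lm}\label{fund}
Whenever the quantities on the right are finite, we have:
\begin{enumerate}
\item[(a)] $\rho(\alpha)\leq2J(\alpha)/(1+2J(\alpha))$.
\item[(b)] $I(\alpha*\beta)\leq\rho(\alpha)I(\beta)$ and $J(\alpha*\beta)\leq J(\alpha)\rho(\beta)$.
\item[(c)] If $N=nd$ and $\alpha$ is invariant under conjugation by $1\otimes U(d)$, then
$$\rho(\alpha)\leq\frac{4nI(\alpha)}{N^2},\qquad\sup_G\|\nabla P_\alpha f\|^2\leq\frac{4nI(\alpha)}{N^2}\sup_G\|\nabla f\|^2 .$$
\end{enumerate}
\end{lm}
\begin{proof}
(a) Let $F=P_\alpha f$. Apply the first inequality in \eqref{pointwise} to each $Y_bf$ and sum:
$$\sum_{a,b}(Y_aY_bF)^2\leq J(\alpha)\big(P_\alpha|\nabla f|^2-|\nabla F|^2\big).$$
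Keeping only the antisymmetric part, the left side is at least $\frac14\sum_{a,b}\langle\nabla F,[Y_a,Y_b]\rangle^2$. This equals $\frac12|\nabla F|^2$ by \eqref{casimir}.

(b) Since $I$ is lower semicontinuous, we may replace $\alpha$ by $\nu_s*\alpha$ and assume that $\alpha*\beta=e^u\eta$ with $u$ smooth. Integrating by parts in $B$,
$$I(\alpha*\beta)=-\E\Delta u(AB)=\E\langle\xi_\beta(B),\nabla P_\alpha u(B)\rangle\leq\sqrt{I(\beta)\rho(\alpha)I(\alpha*\beta)} .$$
The second inequality follows from
$$|\E\nabla f(AB)|^2\leq\rho(\beta)\,\E|\nabla P_\alpha f(B)|^2\leq\rho(\beta)J(\alpha)\Var f(AB).$$

(c) Fix $Y\in\gG$ and put $Z_a=[Y_a,Y]$. The matrix $\langle Y_b,Z_a\rangle$ is antisymmetric, so \eqref{casimir} gives $Y=-\sum_aY_aZ_a$ as differential operators. With $\xi=\xi_\alpha(A)$, one integration by parts yields $\E Yf(A)=\E\langle\nabla f(A),[\xi,Y]\rangle$, that is,
$$\E\nabla f(A)=\E\big(\nabla f(A)\,\xi-\xi\,\nabla f(A)\big).$$
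By invariance, the positive matrix $\E\xi\xi^*$ lies in $M_n\otimes1$. Its norm is therefore at most $n\tr\E\xi\xi^*=nI(\alpha)/N^2$. Both claims now follow from the Cauchy--Schwarz inequality for matrices, applied to $f$ and its right translates.
\end{proof}

\section{Block Brownian motions and free Lévy processes}

We fix $n\geq1$ and hermitian matrices $h_0,\ldots,h_m\in M_n$. We put $N=nd$ with $d\geq2$, write $M_N=M_n\otimes M_d$, and identify $x\in M_n$ with $x\otimes1$. Let $H^1,\ldots,H^m$ be independent Brownian motions on hermitian $d\times d$ matrices, whose entries have variance $t/d$.

\begin{defi}[Block Brownian motion]
Put $W_t=\sum_{k=1}^mh_k\otimes H_t^k$ and $K=\ii h_0-\frac12\sum_{k=1}^mh_k^2$. Let $U_t$ be the unitary solution of
$$\dd U_t=\ii\,\dd W_t\,U_t+KU_t\,\dd t,\qquad U_0=1 .$$
The block Brownian motion is $V_t=e^{-\ii\tr(W_t+th_0)}U_t$. It is a Lévy process on $SU(nd)$, and we call $\mu_t$ its law at time $t$.
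\end{defi}

If all the $h_k$ are traceless, then $V=U$. If $h_0=0$ and $(h_k)_{k\geq1}$ is a basis of the hermitian matrices with $n\Tr(h_kh_l)=\delta_{kl}$, then $U$ is the usual Brownian motion and $\mu_t=\nu_t$. In that case Ulrich \cite{Ulr}, generalizing Biane \cite{Bia}, proved that the blocks of $U$ converge to a free Lévy process on the dual group $U\langle n\rangle$.

Ulrich's process solves the same equation as $U$, with free additive Brownian motions from a tracial space $(\mathcal A,\phi)$ in place of the $H^k$. For any $h_0,\ldots,h_m$, this substitution defines a unitary process $\Psi_t\in M_n\otimes\mathcal A$. Put
$$\cD x=Kx+xK^*+\sum_{k=1}^mh_kxh_k=\ii[h_0,x]-\frac12\sum_{k=1}^m[h_k,[h_k,x]].$$
The free and the classical Itô formulas give, for $x\in M_n$,
\begin{equation}\label{moments}
\begin{gathered}
(\mathrm{id}\otimes\phi)(\Psi_t)=\E U_t=e^{tK},\\
(\mathrm{id}\otimes\phi)(\Psi_tx\Psi_t^*)=\E\,U_txU_t^*=e^{t\cD}x .
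\end{gathered}
\end{equation}
Under the free Haar trace of $U\langle n\rangle$ \cite{CU}, these two moments equal $0$ and $\tr(x)1$.

\begin{defi}
We call $(h_0,\ldots,h_m)$ irreducible if $h_1,\ldots,h_m$ are not all zero, and $\{0\}$ and $\CC^n$ are the only subspaces invariant under all of $h_0,\ldots,h_m$.

Let $\cD_0$ be the restriction of $\cD$ to traceless matrices. We call $-\lambda$ the largest real part of an eigenvalue of $K\oplus\cD_0$, and $\ell$ the largest size of a Jordan block whose eigenvalue has this real part. When $\lambda>0$ we put
$$\omega(t)=(1+t)^{\ell-1}e^{-\lambda t},\qquad t_d=\frac{\log d+(\ell-1)\log\log d}{\lambda}.$$
\end{defi}

Without irreducibility, $V_t$ is deterministic or stays in a proper closed subgroup, so $\TV(\mu_t)=1$ for all $t$.

\begin{lm}\label{algebra}
Assume irreducibility. Then the matrices $\ad_{h_0}^jh_k$ ($j\geq0$, $k\geq1$) generate the algebra $M_n$, and $\lambda>0$. Moreover, $M_n$ is the only subspace which contains $h_1,\ldots,h_m$ and is stable under $\ad_{h_0}$ and under left multiplication by $h_1,\ldots,h_m$.
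\end{lm}
\begin{proof}
The generated algebra $\mathfrak b$ is a nonzero $*$-algebra stable under $\ad_{h_0}$. Its derivations are inner, so $h_0-b$ commutes with $\mathfrak b$ for some $b\in\mathfrak b$. Then $h_0-b$ commutes with $h_0,\ldots,h_m$ and is a scalar. Hence $\mathfrak b$ acts irreducibly, and $\mathfrak b=M_n$.

Let $\mathfrak c$ be a subspace as in the statement. It contains the generators of $\mathfrak b$. The algebra $\{y:y\mathfrak c\subset\mathfrak c\}$ contains $h_1,\ldots,h_m$ and is stable under $\ad_{h_0}$, so it contains $\mathfrak b$. Thus $\mathfrak c\supset\mathfrak b$.

Finally, $K$ and $\cD$ are dissipative. An eigenvector of $K$ with imaginary eigenvalue is killed by $h_1,\ldots,h_m$ and is an eigenvector of $h_0$. It is then killed by $\mathfrak b$, which is impossible. In the same way, an eigenvector of $\cD$ with imaginary eigenvalue commutes with $\mathfrak b$, so it is a scalar.
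\end{proof}

The sum $\|e^{tK}\|+\|e^{t\cD_0}\|$ is within constant factors of $\omega(t)$. So $t_d$ is, up to a bounded term, the time at which the moments \eqref{moments} come within $1/d$ of their Haar values.

\begin{thm}[Main Theorem]\label{main}
Fix $n$ and an irreducible family $(h_0,\ldots,h_m)$. There are positive constants $c,C,d_0$ such that for all $d\geq d_0$:
\begin{enumerate}
\item For $1\leq t\leq t_d$,
$$c\,d^2\omega(t)^2\leq\Ent(\mu_t)\leq I(\mu_t)\leq C\,d^2\omega(t)^2 .$$
\item There is a cutoff at time $t_d$ with a bounded window:
\begin{align*}
\TV(\mu_{t_d+s})&\leq Ce^{-cs}&&\text{for }s\geq0,\\
\TV(\mu_{t_d-s})&\geq1-Ce^{-cs}&&\text{for }0\leq s\leq t_d .
\end{align*}
\end{enumerate}
\end{thm}

Section \ref{secreg} bounds $J(\mu_1)$ independently of $d$, which by Lemma \ref{fund} gives decay at some exponential rate. Section \ref{secode} finds the exact rate in $L^2(\eta)$. Section \ref{secflat} transfers it to a process started from a flat density, and Section \ref{seccond} returns to the process started at the identity.

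From now on we assume irreducibility. The constants $c,C>0$ may change from line to line and depend only on $n,h_0,\ldots,h_m$; subscripts show any further dependence. Adding a scalar to $h_0$ changes neither $V$ nor $\omega$, so we assume $\tr h_0=0$. We shall use the elementary bounds
\begin{equation}\label{omega}
\begin{gathered}
\omega(t-r)\omega(r)\leq(1+r)^{\ell-1}\omega(t),\\
d\,\omega(t_d)\leq C,\qquad d\,\omega(t_d-s)\geq ce^{\lambda s/2},
\end{gathered}
\end{equation}
valid for $0\leq r\leq t$, $d\geq3$ and $0\leq s\leq t_d$.

\section{Regularity of the marginals}\label{secreg}

We follow the probabilistic proof of Hörmander's theorem \cite{Nor,Nua}, with a pathwise form of Norris's lemma in the spirit of \cite{HP}. The difficulty is to keep every constant independent of $d$.

\subsection{Notations}

Let $(X_a)$ be a basis of the hermitian $d\times d$ matrices with $d\Tr(X_aX_b)=\delta_{ab}$. Then $H^k_t=\sum_aB_t^{ka}X_a$ for a standard Brownian motion $B$, and
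\begin{equation}\label{magic}
\sum_aX_ayX_a=\tr(y)1,\qquad\sum_a\Tr(X_ay)X_a=\frac yd .
\end{equation}
For $x\in M_n$, define $T_x:M_N\to M_d$ by $T_x(x'\otimes y)=\Tr(xx')y$. Its traceless and scalar parts are $T_x^\circ v=(T_xv)^\circ$ and $T_x^\bullet v=\tr(T_xv)1$. The covariance of the noise is
$$Qv=\sum_{k,a}\langle h_k\otimes X_a,v\rangle\,h_k\otimes X_a=n\sum_{k=1}^mh_k\otimes T_{h_k}v .$$
It is a finite sum of maps $v\mapsto bvb'$ with fixed $b,b'\in M_n$. So it is bounded, uniformly in $d$, for each of our norms.

We write $P_t=P_{\mu_t}$. Its generator is $L=\frac12\sum_{k,a}R_{ka}^2+R_0$, where $R_{ka}$ and $R_0$ are the right-invariant vector fields given by $(\ii h_k\otimes X_a)^\circ$ and $\ii h_0$. We put
\begin{equation}\label{gamma}
\Gamma(f,F)=\frac12\sum_{k,a}R_{ka}f\,R_{ka}F=\frac12\langle\theta_f,\nabla F\rangle,
\end{equation}
where $\theta_f(g)=(\Ad_g^*Q\Ad_g\nabla f(g))^\circ$. Thus $\|\theta_f\|\leq C\|\nabla f\|$ and $|\theta_f|\leq C|\nabla f|$.

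A random quantity is $\cO(\varepsilon)$ if, for each $p<\infty$, its norm is at most $C_p\varepsilon$ in $L^p$, uniformly in $d$ and in the other parameters. The norm is the operator norm unless we say otherwise. By the Hölder and Minkowski inequalities, this notation is compatible with products, averages and quadratic means.

\subsection{Two estimates on the noise}

\begin{lm}\label{taylor}
For $\tau\leq1$ we have $W_\tau=\cO(\sqrt\tau)$ and $U_\tau=1+\ii W_\tau+\cO(\tau)$.
\end{lm}
\begin{proof}
Let $F$ be an adapted matrix process and $S^2=\int_0^\tau\|F_s\|^2\dd s$. By \eqref{magic}, the coefficient of $\int_0^\tau\dd W_sF_s$ between two unit vectors has quadratic variation at most $CS^2/d$. The exponential martingale inequality and a net of the unit sphere with $e^{Cd}$ points give
\begin{equation}\label{net}
\PP\Big(\Big\|\int_0^\tau\dd W_sF_s\Big\|>r\sigma,\ S\leq\sigma\Big)\leq e^{Cd-cdr^2}\qquad(r,\sigma>0).
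\end{equation}
Taking $\sigma=r\varepsilon$, we see that the integral is $\cO(\varepsilon)$ whenever $S$ is. Apply this to $F=1$ and $F=U$, which gives $U_\tau-1=\cO(\sqrt\tau)$, and then to $F=U-1$.
\end{proof}

For $x\in M_n$ and deterministic $v\in M_N$, put $q_x(v)^2=\E\|T_x^\circ[W_1,v]\|_2^2$. We shall use the identity
\begin{equation}\label{bracket}
T_x[h_k\otimes X,v]=X\,(T_{xh_k}v)-(T_{h_kx}v)\,X .
\end{equation}

\begin{lm}\label{lln}
Fix $x\in M_n$. If $W^{(1)},\ldots,W^{(M)}$ are independent copies of $W_1$, then
$$\sup_{\|v\|_2=1}\Big|\frac1M\sum_{j=1}^M\|T_x^\circ[W^{(j)},v]\|_2^2-q_x(v)^2\Big|=\cO(M^{-1/2}).$$
\end{lm}
\begin{proof}
By \eqref{bracket}, it suffices to prove that $\sum_j(S(A_j,A_j')-\E S(A_j,A'_j))=\cO(\sqrt M)$ as an operator on $(M_d,\|\cdot\|_2)$. Here the $(A_j,A_j')$ are independent copies of $(H_1^k,H_1^l)$. The operator $S(A,A')$ is the product of a left or right multiplication by $A$, of the identity or the map $y\mapsto\tr(y)1$, and of a left or right multiplication by $A'$.

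If $k=l$, replace the expectation by an independent copy, using Jensen's inequality, and rotate the two gaussian families by $\pi/4$. This gives two sums in which $A_j$ and $A_j'$ are independent. So we may assume independence, and must bound $\Sigma=\sum_jS(A_j,A_j')$.

We use the positivity of Wick's formula, as in \cite{HT,Pis}. In the basis of matrix units, the entries of $S(A,A')$ and of its adjoint are bilinear in the entries of $A,A'$, with non-negative coefficients. Thus $\E\Tr(\Sigma^*\Sigma)^r$ is a sum, over one pairing of the $A$'s and one of the $A'$'s, of a non-negative weight times the number of compatible indices $j_1,\ldots,j_{2r}$. That number is at most $M^r$. Comparing with the case $M=1$,
$$\E\|\Sigma\|^{2r}\leq M^rd^2\big(\E\|H_1^1\|^{2r}\big)^2 .$$
By \eqref{net} for $n=1$, the $L^{2r}$ norm of $\|H_1^1\|$ is at most $C(1+\sqrt{r/d})$. To bound the moment of order $p$, take $r=\lceil p+\log d\rceil$.
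\end{proof}

\subsection{Recurrence on the brackets}

The Malliavin matrix is the operator $\gamma=\int_0^1\Ad_{U_s}^*Q\Ad_{U_s}\dd s$ on $M_N$. Let $\kappa$ be the minimum of $\langle v,\gamma v\rangle/|v|^2$ over nonzero traceless $v$.

\begin{prop}\label{kappa}
For every $p<\infty$ we have $\sup_{d\geq2}\E\kappa^{-p}<\infty$.
\end{prop}
\begin{proof}
Let $v$ range over the matrices with $\|v\|_2=1$, and put $v_s=U_svU_s^*$. All errors involving $v_s$ are measured in $\|\cdot\|_2$, and are bounded by random variables which do not depend on $v$. Put
$$\varepsilon(v)^2=\sum_{k=1}^m\int_0^1\|T_{h_k}v_s\|_2^2\,\dd s=\frac{\langle v,\gamma v\rangle}{n|v|^2}.$$
Consider seminorms $q\leq C\|\cdot\|_2$ on $M_N$, one for each $d$, and put $\bar q(v)^2=\int_0^1q(v_s)^2\dd s$. We say that $q$ is \emph{controlled} if there are $a>0$ and random variables $R_\delta=\cO(1)$, $0<\delta<1$, such that
$$\bar q(v)\leq R_\delta\big(\delta^{-a}\varepsilon(v)+\delta\big)\quad\text{for all }v.$$
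A linear map $T$ is controlled if $v\mapsto\|Tv\|_2$ is. A seminorm dominated by a fixed linear combination of controlled ones is controlled. Moreover $q'$ is controlled as soon as $q$ is and
\begin{equation}\label{rule}
\bar q'(v)\leq CM\,\bar q(v)+\cO(M^{-1/4})\quad\text{for all integers }M\geq2 .
\end{equation}
To see this, take $M=\lceil\delta^{-4}\rceil$ and use the control of $q$ with $\delta/M$.

\textbf{Brackets with the noise:} we claim that if $T_x^\circ$ is controlled, then so are $T^\circ_{xh_k}$, $T^\circ_{h_kx}$ and $T^\bullet_{[x,h_k]}$ for $k\geq1$.

Put $q=\|T_x^\circ\cdot\|_2$. For $s\leq1-1/M$, let $s_j=s+j/M^2$ and $W^{(j)}=M(W_{s_j}-W_{s_{j-1}})$. Lemma \ref{taylor} gives $v_{s_j}=v_s+\cO(M^{-1/2})$ and
$$M(v_{s_j}-v_{s_{j-1}})=\ii[W^{(j)},v_s]+\cO(M^{-1/2})\qquad(1\leq j\leq M).$$
Apply $T_x^\circ$ and take the quadratic mean over $j$. By Lemma \ref{lln},
$$q_x(v_s)\leq2M\Big(\frac1M\sum_{j=0}^Mq(v_{s_j})^2\Big)^{1/2}+\cO(M^{-1/4}).$$
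We take the $L^2$ norm in $s$. The omitted interval contributes at most $CM^{-1/2}$, so \eqref{rule} holds and $q_x$ is controlled.

Now put $y=T_{xh_k}v$ and $z=T_{h_kx}v$. By \eqref{magic},
$$\E\|H_1^ky-zH_1^k\|_2^2=\|y^\circ\|_2^2+\|z^\circ\|_2^2+\|\tr(y-z)1\|_2^2=:S_k .$$
The scalar part of $H_1^ky-zH_1^k$ contributes $d^{-2}\|y-z\|_2^2\leq2S_k/d^2$ to this expectation. Hence $q_x(v)^2\geq\frac12\sum_kS_k$, and the claim follows.

\textbf{Brackets with the drift:} let $\cV\subset M_N$ be a subspace stable under $\ad_{h_k\otimes X}$ for all $k\geq1$ and $X\in M_d$. We claim that if $q=\dist(\cdot,\cV)$ is controlled, then so is $q([h_0,\cdot])$.

Let $\tilde U$ be the process defined with the same noise and with $h_0=0$. Then $\Ad_{\tilde U_\tau}$ preserves $\cV$, hence $q$. Since $(\tilde U^*U)'=\ii\tilde U^*h_0U$, we have $U_\tau=\tilde U_\tau(1+\ii\tau h_0+\cO(\tau^{3/2}))$. Applied to the increment over $[s,s+\tau]$, this gives
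$$\tau\,q([h_0,v_s])\leq q(v_{s+\tau})+q(v_s)+\cO(\tau^{3/2}).$$
Taking $\tau=1/M$ and integrating, we obtain \eqref{rule}.

\textbf{Recurrence:} let $\mathfrak c$ be the space of $x\in M_n$ such that $T_x^\circ$ is controlled. It contains $h_1,\ldots,h_m$ and is stable under left and right multiplication by them. Let $\mathfrak c^\perp$ be its annihilator for the form $\Tr(xy)$, and put
$$\cV=\mathfrak c^\perp\otimes M_d+\{y\otimes1:[h_k,y]\in\mathfrak c^\perp\text{ for all }k\geq1\}.$$
This is the common kernel of the controlled maps $T_x^\circ$ and $T^\bullet_{[x,h_k]}$, for $x$ in a basis of $\mathfrak c$. These maps come from fixed linear forms on $M_n$, so they dominate $\dist(\cdot,\cV)$ with a constant independent of $d$. Each $\ad_{h_k\otimes X}$ sends $\cV$ into $\mathfrak c^\perp\otimes M_d\subset\cV$. By the second claim, $T^\circ_{[x,h_0]}=T_x^\circ[h_0,\cdot]$ is controlled for $x\in\mathfrak c$. Lemma \ref{algebra} now gives $\mathfrak c=M_n$.

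Let $\cV_j\subset M_n\otimes1$ be the commutant in $M_n$ of the $\ad_{h_0}^ih_k$ with $i\leq j$ and $k\geq1$. We have just shown that $\dist(\cdot,\cV_0)$ is controlled. The second claim applies to each $\cV_j$, and $\cV_{j+1}=\{v\in\cV_j:[h_0,v]\in\cV_j\}$. Linear algebra in $M_n$ gives
$$\dist(v,\cV_{j+1})\leq C\dist(v,\cV_j)+C\dist([h_0,v],\cV_j).$$
After finitely many steps $\cV_j=\CC1$, by Lemma \ref{algebra}. Thus $1\leq R_\delta(\delta^{-a}\varepsilon(v)+\delta)$ for all traceless $v$. If $\kappa\leq\delta^{2a+2}$, this forces $R_\delta\geq1/(2\delta)$, an event of probability at most $C_p\delta^p$ for every $p$.
\end{proof}

\subsection{Integration by parts}

\begin{prop}\label{rough}
We have $J(\mu_1)\leq C$. For all $t\geq0$ and all smooth $f$,
$$\rho(\mu_t)\leq Ce^{-ct},\qquad\sup_G\|\nabla P_tf\|\leq Ce^{-ct}\sup_G\|\nabla f\|,$$
and $\Var_{\mu_t}f\leq C\int|\nabla f|^2\dd\mu_t$.
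\end{prop}
\begin{proof}
Let $D$ be the Malliavin derivative with respect to $B$, and $D^*$ its adjoint \cite{Nua}. With $e_s^{ka}=U_s^*(\ii h_k\otimes X_a)U_s$ we have, for $s\leq t\leq1$,
$$D_s^{ka}U_t=U_te_s^{ka},\qquad D_s^{ka}f(V_1)=\langle\nabla f(V_1),e_s^{ka}\rangle .$$
Let $\gamma_0$ be the compression of $\gamma$ to $\gG$. For $Y\in\gG$, put $z_s^{ka}=\langle e_s^{ka},\gamma_0^{-1}Y\rangle$. The derivative of $f(V_1)$ along $z$ is $Yf(V_1)$. Therefore
$$\E Yf(V_1)=\E[f(V_1)D^*z],\qquad\E(D^*z)^2\leq\E\|z\|_{L^2}^2+\E\|Dz\|_{L^2}^2,$$
where the $L^2$ norms are taken over all times and indices. We have $\|z\|_{L^2}^2\leq|Y|^2/\kappa$.

Next, $D_s^{ka}\Ad_{U_t}=\Ad_{U_t}\ad_{e_s^{ka}}$, and \eqref{magic} gives $\sum_{k,a}|[e_s^{ka},v]|^2\leq C|v|^2$. Hence $\sum_{k,a}|(D_s^{ka}\gamma)v|^2\leq C|v|^2$ for every $v$. Since $D\gamma_0^{-1}=-\gamma_0^{-1}(D\gamma_0)\gamma_0^{-1}$, we get $\|Dz\|_{L^2}^2\leq C(\kappa^{-2}+\kappa^{-4})|Y|^2$. Property \ref{kappa} justifies these computations and gives $J(\mu_1)\leq C$.

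By Lemma \ref{fund}(a), $\rho(\mu_1)\leq1-c$, so $\rho(\mu_t)\leq Ce^{-ct}$. By (b), $I(\mu_t)\leq CN^2e^{-ct}$ for $t\geq1$. Then (c) gives the bound in operator norm, which for $t\leq1$ follows from $\nabla P_t=P_t\nabla$. Finally,
$$\Var_{\mu_t}f=2\int_0^tP_{t-r}\Gamma(P_rf,P_rf)(1)\,\dd r\leq C\int_0^t\rho(\mu_r)\,\dd r\int|\nabla f|^2\dd\mu_t .$$
\end{proof}

The adjoint $P_t^*$ in $L^2(\eta)$ is the semigroup obtained by changing $h_0$ into $-h_0$. So it satisfies the same estimates.

\section{A system of differential equations for the moments}\label{secode}

Itô's formula gives a closed linear system for the moments of each degree \cite{Lev,Dah,Ulr}. Up to an error of order $1/d$, it splits into pieces indexed by partial matchings, and only $K$ and $\cD$ appear in them.

\begin{prop}\label{L2}
On the functions of mean zero in $L^2(\eta)$, the norm of $P_t$ is at most $C(\omega(t)+1/d)$.
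\end{prop}
\begin{proof}
The operator $P_t$ preserves each Peter--Weyl component. On the component of an irreducible representation $\Theta$, its norm is $\|\E\Theta(V_t)\|$. Suppose that $\Theta$ is nontrivial, and let $\beta>0$ be the eigenvalue of $-\Delta$ on this component. Integrating \eqref{pointwise} against $\eta$, we get
\begin{equation}\label{crude}
\|\E\Theta(V_t)\|^2\leq\rho(\mu_t)\leq Ce^{-ct},\qquad\|\E\Theta(V_1)\|^2\leq J(\mu_1)/\beta .
\end{equation}
So there is a constant $\beta_0$ such that $\|\E\Theta(V_t)\|\leq Ce^{-2\lambda t}$ whenever $\beta\geq\beta_0$.

Write the highest weight of $\Theta$ as $\sum_ja_j\varpi_j$, where $\varpi_j$ corresponds to $\wedge^j\CC^N\simeq\wedge^{N-j}\overline{\CC^N}$. The formula for the Casimir eigenvalue gives
$$\beta\geq\frac1N\sum_ja_j\,j(N-j)\geq\frac12\sum_ja_j\min(j,N-j).$$
Thus the remaining representations occur in some $g^{\otimes p}\otimes\bar g^{\otimes p'}$ with $p+p'\leq2\beta_0$. We fix such $p,p'$.

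We have $\E[V_t^{\otimes p}\otimes\bar V_t^{\otimes p'}]=e^{t\cL}$ for a matrix $\cL$ given by Itô's formula. By \eqref{magic}, $\sum_aX_a\otimes X_a$ has norm $1/d$, while $\Pi=\sum_aX_a\otimes\bar X_a$ is the projection onto $\CC1$ in $\CC^d\otimes\overline{\CC^d}=M_d$. The normalization of the determinant contributes $O(d^{-2})$. With $S=\sum_{k\geq1}h_k\otimes\bar h_k$, we obtain
$$\cL=\sum_{i=1}^pK_i+\sum_{j=1}^{p'}\bar K_j+\sum_{i,j}S_{ij}\otimes\Pi_{ij}+O(1/d),$$
where the subscripts indicate the factors acted upon.

Two of the $\Pi_{ij}$ commute if they have no factor in common. If they have exactly one, their product has norm $1/d$. For a partial matching $\mm$ between the $p$ factors and the $p'$ factors, put
$$\Pi_\mm=\prod_{(i,j)\in\mm}\Pi_{ij},\qquad F_\mm=\sum_{\mm'\supset\mm}(-1)^{\#\mm'-\#\mm}\,\Pi_{\mm'} .$$
Then $\sum_\mm F_\mm=1$, and $\Pi_{ij}F_\mm=F_\mm$ for $(i,j)\in\mm$. For $(i,j)\notin\mm$ we have $\Pi_{ij}F_\mm=O(1/d)$: the matchings $\mm'$ in conflict with $(i,j)$ contribute $O(1/d)$, and the others cancel in pairs. Put
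$$\cL_\mm=\sum_iK_i+\sum_j\bar K_j+\sum_{(i,j)\in\mm}S_{ij},\qquad\Phi_t=\sum_\mm e^{t\cL_\mm}\otimes F_\mm .$$
The matrix $e^{t\cL_\mm}$ is a tensor product of contractions, namely $e^{t\cD}$ for each pair and $e^{tK}$ or $e^{t\bar K}$ for each unmatched factor. Hence $\Phi_0=1$ and $\Phi_t'=\cL\Phi_t+O(1/d)$, uniformly in $t$.

Let $E$ be the projection onto the orthogonal complement of the $G$-invariant vectors. By \eqref{crude}, $\|Ee^{t\cL}\|\leq Ce^{-ct}$. Duhamel's formula therefore gives $Ee^{t\cL}=E\Phi_t+O(1/d)$. A term of $\Phi_t$ with an unmatched factor is $O(\omega(t))$. Any other term is within $O(\omega(t))$ of the projection onto a tensor product of copies of $1\in M_N$, and $E$ kills this vector. So $\|E\Phi_t\|\leq C\omega(t)$.
\end{proof}

\section{Flat initial densities}\label{secflat}

The densities that we need can have $L^2$ norm exponential in $N^2$, so Property \ref{L2} is of little use when applied to them. We apply it to their logarithms.

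\subsection{Notations}

For $j=0,1,2$ and smooth $u$, put
$$[u]_j=\sup\big\{\|\nabla Z_1\cdots Z_iu(g)\|:\ 0\leq i\leq j,\ g\in G,\ Z_l\in\gG,\ \|Z_l\|\leq1\big\}.$$
We let $\Gamma(f,\cdot)$ act entrywise on matrix-valued functions.

\begin{lm}\label{bilinear}
We have $\|\Gamma(f,\nabla u)\|\leq C[f]_0[u]_1$. Moreover $|XYu|\leq3[u]_1|X||Y|$ for $X,Y\in\gG$, and consequently $|\Gamma(u,\nabla u)|\leq C[u]_1|\nabla u|$.
\end{lm}
\begin{proof}
Fix $g$ and put $Z=\theta_f(g)$. At the point $g$, \eqref{gamma} gives $2\Gamma(f,Yu)=ZYu=YZu+[Z,Y]u$. So $2\Gamma(f,\nabla u)=\nabla Zu-[Z,\nabla u]$, which proves the first bound.

The operator $Y\mapsto\nabla Yu(g)$ on $\gG$ has antisymmetric part $-\frac12\ad_{\nabla u(g)}$. This part has norm at most $[u]_0$, both on $(\gG,\|\cdot\|)$ and on $(\gG,|\cdot|)$. So the symmetric part has norm at most $2[u]_1$ on $(\gG,\|\cdot\|)$. This bounds its spectral radius, which is its norm on $(\gG,|\cdot|)$.
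\end{proof}

\subsection{A differential equation for the logarithm of the density}

\begin{prop}\label{flat}
There is $\varepsilon_0>0$, independent of $d\geq3$, such that for every probability measure $\sigma=e^{u_0}\eta$ with $[u_0]_2\leq\varepsilon_0$,
$$\cW(\mu_t*\sigma,\eta)\leq CN\omega(t)\qquad(0\leq t\leq t_d).$$
\end{prop}
\begin{proof}
The density of $\mu_t*\sigma$ is $e^{u_t}=P_t^*e^{u_0}$. It is smooth and positive, and
$$\partial_tu=L^*u+\Gamma(u,u).$$
The elements of $\gG$ commute with the right-invariant vector fields. So they commute with $L^*$ and satisfy Leibniz's rule on $\Gamma$. Lemma \ref{bilinear} then gives $[\Gamma(u,u)]_1\leq C[u]_1[u]_2$. By Duhamel's formula and Property \ref{rough}, there are constants $c_1,C_1$ such that
\begin{equation}\label{low}
[u_t]_1\leq C_1e^{-c_1t}[u_0]_1+C_1\int_0^te^{-c_1(t-r)}[u_r]_1[u_r]_2\,\dd r .
\end{equation}
For $\Xi=\nabla Z_1Z_2u$ with $\|Z_1\|,\|Z_2\|\leq1$, we have
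\begin{multline*}
\partial_t\Xi-L^*\Xi-2\Gamma(u,\Xi)\\
=2\Gamma(Z_1u,\nabla Z_2u)+2\Gamma(Z_2u,\nabla Z_1u)+2\Gamma(Z_1Z_2u,\nabla u).
\end{multline*}
The right side has operator norm at most $C[u]_1[u]_2$. The same holds, with fewer terms, for $\Xi=\nabla Z_1u$ and $\Xi=\nabla u$. Apply the maximum principle to $\pm\ii\,\mathsf x^*\Xi\mathsf x$ for unit vectors $\mathsf x\in\CC^N$. After increasing $C_1$, we get
\begin{equation}\label{high}
[u_t]_2\leq[u_0]_2+C_1\int_0^t[u_r]_1[u_r]_2\,\dd r .
\end{equation}

Take $\varepsilon_0$ small. As long as $[u_r]_2\leq2\varepsilon_0$ on $[0,t]$, \eqref{low} and Gronwall's lemma give
\begin{equation}\label{decay}
[u_t]_1\leq C_1\varepsilon_0e^{-c_1t/2}.
\end{equation}
Then \eqref{high} gives $[u_t]_2\leq\varepsilon_0+4C_1^2\varepsilon_0^2/c_1\leq\frac32\varepsilon_0$. By continuity, \eqref{decay} holds for all $t$.

Now put $y(t)^2=\int|\nabla u_t|^2\dd\eta$, so that $y(0)\leq N\varepsilon_0$. The entries of a gradient have mean zero, and $1/d\leq C\omega(t)$ for $t\leq t_d$ by \eqref{omega}. Duhamel's formula, Property \ref{L2}, Lemma \ref{bilinear} and \eqref{decay} yield
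$$y(t)\leq CN\omega(t)+C\int_0^t\omega(t-r)e^{-c_1r/2}y(r)\,\dd r\qquad(t\leq t_d).$$
Divide by $\omega(t)$ and use \eqref{omega}. Since $(1+r)^{\ell-1}e^{-c_1r/2}$ is integrable, Gronwall's lemma gives $y(t)\leq CN\omega(t)$. For small $\varepsilon_0$, Lemma \ref{bilinear} and \eqref{decay} also give $\mathrm{Hess}\,u_t\leq1/4$. We conclude by \eqref{BE}.
\end{proof}

\subsection{Approximation of the heat kernel}

The free multiplicative Brownian motion provides a flat density close to a heat kernel.

\begin{lm}\label{gibbs}
There are $s_0>0$, independent of $d$, and probability measures $\sigma=e^{u_0}\eta$ with $[u_0]_2\leq\varepsilon_0$, such that $\cW(\nu_{s_0},\sigma)=o(N)$ as $d\to\infty$.
\end{lm}
\begin{proof}
By Biane's theorem \cite{Bia}, the empirical spectral measure of the Brownian motion on $U(N)$ at time $s$ converges in probability to the measure with moments
$$\zeta_j(s)=e^{-js/2}\sum_{l=0}^{j-1}\frac{(-s)^l}{l!}j^{l-1}\binom j{l+1}\qquad(j\geq1).$$
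The same holds under $\nu_s$, because the normalizing phase tends to $1$. Since $(js)^l/l!\leq4^le^{js/4}$, we have $|\zeta_j(s)|\leq(5e^{-s/4})^j$. Put
$$u_0(g)=N\sum_{j\geq1}\frac{\zeta_j(s_0)}j\Tr(g^j+g^{-j})+\text{constant}.$$
Then $[u_0]_2\leq C\sum_jj^2|\zeta_j(s_0)|\leq\varepsilon_0$ for $s_0$ large.

The empirical spectral measure $\chi$ of a Haar unitary satisfies a large deviation principle with speed $N^2$ and rate $\sum_{j\geq1}|\hat\chi(j)|^2/j$ \cite{HiP}. This also holds under $\eta$: multiplying by an independent $e^{\ii\vartheta}$, with $\vartheta$ uniform on $[0,2\pi/N]$, turns $\eta$ into the Haar measure of $U(N)$. By Varadhan's lemma, the rate under $\sigma$ is $\sum_{j\geq1}|\hat\chi(j)-\zeta_j(s_0)|^2/j$. So $\sigma$ and $\nu_{s_0}$ have the same limiting spectral measure.

Both measures are invariant under conjugation. They can therefore be coupled as $OAO^*$ and $OA'O^*$, with $A,A'$ diagonal and $\E\sum_j|A_{jj}-A'_{jj}|=o(N)$. Write $A^*A'=\mathrm{diag}(e^{\ii\vartheta_j})$ with $|\vartheta_j|\leq\pi$ and $\sum_j\vartheta_j=2\pi r$. Shifting $|r|$ of the angles by $2\pi$ gives a logarithm in $\gG$. Its squared norm is at most $CN\sum_j|\vartheta_j|$, which has expectation $o(N^2)$.
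\end{proof}

\section{Conditional expectation}\label{seccond}

It remains to show that convolution by $\nu_{s_0}$ does not change the order of decay of the entropy. For this we need a converse to the logarithmic Sobolev inequality. As in the Doeblin--Fortet inequalities, an error term with a small coefficient will be harmless.

\subsection{Fisher information is controlled by entropy}

\begin{prop}\label{reverse}
For every $\delta>0$ there are $C_\delta$ and $d_\delta$ such that, for $d\geq d_\delta$ and every $\alpha$ with $J(\alpha)<\infty$,
$$I(\alpha*\mu_1)\leq C_\delta\Ent(\alpha)+\delta N^2J(\alpha).$$
\end{prop}
\begin{proof}
\textbf{An approximate inverse of $\gamma$:} for an integer $M$, put $\underline s=\lfloor Ms\rfloor/M$ and
$$\gamma_M=\int_0^1\Ad_{U_{\underline s}}^*Q\Ad_{U_{\underline s}}\dd s,\qquad\tilde\gamma_M=\int_0^1\Ad_{U_s}^*Q\Ad_{U_{\underline s}}\dd s .$$
Both equal $\gamma+\cO(M^{-1/2})$. Let $C_0$ bound the norm of $Q$, and define a polynomial $\varphi$ by $1-x\varphi(x)=(1-x/C_0)^r$. At most one eigenvalue of $\gamma$ is smaller than $\kappa$. For the Hilbert--Schmidt norm of operators on $M_N$, this gives
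$$\E\|1-\gamma\varphi(\gamma)\|_{HS}^2\leq1+N^2\,\E(1-\kappa/C_0)^{2r}.$$
Define $\mathcal EY=(Y-\tilde\gamma_M\varphi(\gamma_M)Y)^\circ$ for $Y\in\gG$. By Property \ref{kappa} we can choose $r$, then $M$, depending only on $\delta$, so that $\E\|\mathcal E\|_{HS}^2\leq\delta N^2/2$ for $d\geq d_\delta$.

Let $A$ have law $\alpha$ and be independent of the noise $B$, and put $g=AV_1$. For $Y\in\gG$ let $z_s^{ka}=\langle e_{\underline s}^{ka},\varphi(\gamma_M)Y\rangle$. Define a centered random element $w\in\gG$ by $\langle w,Y\rangle=D^*z$. The derivative of $f(g)$ along $z$ is $\langle\nabla f(g),Y-\mathcal EY\rangle$. Integrating by parts in $B$ for this term, and in $A$ for the remainder, we find
$$\E Yf(g)=\E\Big[f(g)\big(\langle w,Y\rangle-\langle\xi_\alpha(A),\Ad_{V_1}\mathcal EY\rangle\big)\Big].$$
The score of $g$ is thus a conditional expectation given $g$. Summing over an orthonormal basis of $\gG$ and using independence,
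\begin{equation}\label{split}
I(\alpha*\mu_1)\leq2\,\E\big|\E[w\,|\,g]\big|^2+2J(\alpha)\,\E\|\mathcal E\|_{HS}^2 .
\end{equation}
We must bound the first term by $C_\delta\Ent(\alpha)$.

\textbf{The form of $w$:} call a word any product of fixed elements of $M_n$ and of matrices $U_s^{\pm1}$, with length and norm at most $C_\delta$. Let $\Delta_j$ denote the increment over $[j/M,(j+1)/M]$. On this interval $z^{ka}$ has a constant value $z_j^{ka}$. It is a sum of at most $C_\delta$ terms $N\Tr((h_k\otimes X_a)\,\mathsf aY\mathsf b)$, where $\mathsf a,\mathsf b$ are words. We have
$$D^*z=\sum_{j,k,a}\Big(z_j^{ka}\Delta_jB^{ka}-\int_{j/M}^{(j+1)/M}D_s^{ka}z_j^{ka}\,\dd s\Big).$$
The first part consists of terms $N\Tr(\mathsf b\,\Delta_jW\,\mathsf aY)$. In the second, $D_s^{ka}$ inserts a second copy of $X_a$ in $\mathsf a$ or $\mathsf b$. Of the two arcs of the trace between these copies, one is a word $\mathsf c$ not containing $Y$. By \eqref{magic}, the sum over $a$ replaces $X_a\mathsf cX_a$ by $(\mathrm{id}\otimes\tr)(\mathsf c)$.

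So $w$ is the orthogonal projection on $\gG$ of a sum of at most $C_\delta$ terms. Each is of the form $\mathsf a\,\Delta_jW\,\mathsf b$, or is a time integral of $\mathsf a\,(\mathrm{id}\otimes\tr)(\mathsf c)\,\mathsf b$. Note that $\mathrm{id}\otimes\tr$ is a contraction for both $\|\cdot\|$ and $|\cdot|$.

\textbf{Change of measure:} we use the coupling from Lehec's proof of Talagrand's inequality \cite{Leh}. Let $\mathbb Q$ have finite entropy $h$ relative to the Wiener measure. By Föllmer's theorem \cite{Fol}, under $\mathbb Q$ we can write $B_t=\hat B_t+\int_0^tb_s\dd s$, where $\hat B$ is a Brownian motion, $b$ is adapted and $\E_{\mathbb Q}\|b\|_{L^2}^2=2h$. Construct $\hat W,\hat U,\hat w$ from $\hat B$. Itô's formula gives
$$(\hat U^*U)'=\ii\,\hat U^*\Big(\sum_{k,a}b^{ka}h_k\otimes X_a\Big)U .$$
Hence $|U_s-\hat U_s|+|W_s-\hat W_s|\leq C\|b\|_{L^2}$ for $s\leq1$. The form of $w$ now implies
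$$|w-\hat w|\leq C_\delta\big(1+\max_j\|\Delta_j\hat W\|\big)\|b\|_{L^2}.$$
Since $\E_{\mathbb Q}\hat w=0$, the Cauchy--Schwarz inequality and Lemma \ref{taylor} give $|\E_{\mathbb Q}w|^2\leq C_\delta h$.

Take for $\mathbb Q$ the conditional law of $B$ given $g$. The mean of $h$ is the mutual information of $B$ and $g$, which equals $\Ent(\alpha)-\Ent(\alpha*\mu_1)\leq\Ent(\alpha)$. Together with \eqref{split}, this proves the result.
\end{proof}

\subsection{End of the proof of the Main Theorem}

\textbf{Upper bounds:} put $\mu_{t,s}=\mu_t*\nu_s$. These measures commute with one another, and they are invariant under conjugation by $1\otimes U(d)$. For $0\leq s\leq s_0$, define
$$\mathcal I(s)=\sup_{1\leq t\leq t_d}\frac{I(\mu_{t,s})}{N^2\omega(t)^2},\qquad\mathcal H(s)=\sup_{1\leq t\leq t_d}\frac{\Ent(\mu_{t,s})}{N^2\omega(t)^2}.$$
By Lemma \ref{fund}(b) and Property \ref{rough}, $I(\mu_{t,s})\leq I(\mu_t)\leq CN^2$ for $t\geq1$. In particular both suprema are finite.

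For $t\geq3$, Lemma \ref{fund}(b) and (c) give
$$N^2J(\mu_{t-1,s})\leq N^2J(\mu_1)\rho(\mu_{t-2,s})\leq CI(\mu_{t-2,s}).$$
Property \ref{reverse} therefore yields
$$I(\mu_{t,s})\leq C_\delta\Ent(\mu_{t-1,s})+C\delta\,I(\mu_{t-2,s}).$$
Using the bound $CN^2$ for $t\leq3$, we get $\mathcal I(s)\leq C+C_\delta\mathcal H(s)+C\delta\,\mathcal I(s)$. We fix $\delta$ small enough to absorb the last term, so that $\mathcal I(s)\leq C(1+\mathcal H(s))$. De Bruijn's identity then gives
$$\mathcal H(s)\leq\mathcal H(s_0)+C\int_s^{s_0}(1+\mathcal H(r))\,\dd r .$$
Since $s_0$ is a constant, Gronwall's lemma shows that
\begin{equation}\label{back}
\mathcal I(0)\leq C\big(1+\mathcal H(s_0)\big).
\end{equation}

Let $\sigma$ be the measure of Lemma \ref{gibbs}. By \eqref{kuwada}, Lemma \ref{fund}(c) and Property \ref{flat},
\begin{align*}
\cW(\mu_{t,s_0},\eta)&\leq\cW(\mu_t*\sigma,\eta)+\sqrt{\rho(\mu_t)}\,\cW(\nu_{s_0},\sigma)\\
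&\leq CN\omega(t)+o(1)\sqrt{I(\mu_t)},
\end{align*}
uniformly for $1\leq t\leq t_d$. The last inequality in \eqref{standard} now gives
$$\mathcal H(s_0)\leq C\sqrt{\mathcal I(0)}+o(1)\,\mathcal I(0).$$
With \eqref{back}, this proves $\mathcal I(0)\leq C$ for $d$ large, which is the upper bound in the first assertion.

In particular $I(\mu_{t_d})\leq C$, by \eqref{omega}. Then \eqref{standard}, Lemma \ref{fund}(b) and Property \ref{rough} give
$$2\TV(\mu_{t_d+s})^2\leq I(\mu_{t_d+s})\leq\rho(\mu_s)I(\mu_{t_d})\leq Ce^{-cs}.$$

\textbf{Lower bounds:} let $x,y\in M_n$ have norm at most $1$, with $x$ traceless. The functions $\mathrm{Re}\Tr(yg)$ and $\mathrm{Re}\Tr(ygxg^*)$ have mean zero under $\eta$, and their gradients have norm $|\cdot|$ at most $2$.

We have $\E\,V_txV_t^*=e^{t\cD}x$. By Itô's formula and \eqref{magic}, $\E V_t$ is a semigroup of contractions with generator $K+O(d^{-2})$, so $\E V_t=e^{tK}+O(t/d^2)$. For $t\leq t_d$ and $d$ large, this error is negligible compared with $\omega(t)$, by \eqref{omega}. So one of the functions above, call it $f$, satisfies
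$$\int f\,\dd\mu_t\geq c\,d\,\omega(t).$$
Hence $\cW(\mu_t,\eta)\geq c\,d\,\omega(t)$, and \eqref{standard} gives $\Ent(\mu_t)\geq c\,d^2\omega(t)^2$.

The variance of $f$ is bounded under $\mu_t$ by Property \ref{rough}, and under $\eta$ by the Poincaré inequality. Chebyshev's inequality for the event $\{f>\frac12\int f\dd\mu_t\}$ gives $1-\TV(\mu_t)\leq C(d\,\omega(t))^{-2}$. At $t=t_d-s$ this is at most $Ce^{-\lambda s}$, by \eqref{omega}. Theorem \ref{main} is proved.\qed

\section{Some examples of calculations}

\subsection{The usual Brownian motion}
For the process of \cite{Ulr}, we have $K=-\frac12$ and $\cD_0=-\mathrm{id}$. So $\lambda=\frac12$, $\ell=1$ and $t_d=2\log d$, in agreement with Méliot's theorem.

\subsection{Blocks indexed by a graph}
Take a connected graph on $n\geq2$ vertices and $h_0=0$. To each edge $\{i,j\}$ attach the two matrices $(e_{ij}+e_{ji})/\sqrt2$ and $\ii(e_{ij}-e_{ji})/\sqrt2$, where the $e_{ij}$ are the matrix units. The noise then has an independent complex gaussian block for each edge, and vanishes elsewhere. This family is irreducible.

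Here $K$ is diagonal with entries $-\frac12\deg i$. On diagonal matrices, $-\cD$ is the Laplacian of the graph. For $i\neq j$, we have $\cD e_{ij}=-\frac12(\deg i+\deg j)e_{ij}$. If $\lambda_*$ is the spectral gap of the graph, the cutoff takes place at
$$t_d=\frac{\log d}{\min\big(\lambda_*,\ \frac12\min_i\deg i\big)}.$$
The first moment decides for a complete graph. The second decides for a long cycle, which corresponds to a periodic block band matrix.

\subsection{Noise in a single block}
Take $n=2$, $m=1$, $h_1=e_{11}$ and $h_0=a(e_{12}+e_{21})$ with $a>0$. Only the upper left block receives noise, and the drift spreads it. The characteristic polynomials of $K$ and $\cD_0$ are
$$z^2+\tfrac12z+a^2\qquad\text{and}\qquad\big(z+\tfrac12\big)\big(z^2+\tfrac12z+4a^2\big).$$
At $a=1/4$, the matrix $K$ has a Jordan block of size $2$. We find
$$t_d=\begin{cases}
\dfrac{4\log d}{1-\sqrt{1-16a^2}}&\text{if }a<1/4,\\[2mm]
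4\log d+4\log\log d&\text{if }a=1/4,\\[1mm]
4\log d&\text{if }a>1/4.
\end{cases}$$
So the term $\log\log d$ in the Main Theorem does occur.

\section{Conclusion}
For a fixed family $h_0,\ldots,h_m$ there are two possibilities. Either the block Brownian motion on $SU(nd)$ never approaches the Haar measure, or it has a cutoff with a bounded window as $d\to\infty$. In the second case it mixes when the two moments \eqref{moments} of the free Lévy process come within $1/d$ of those of the Haar trace.

Our constants depend on the family, so the theorem does not cover a number of blocks growing with $d$. We have also not identified the profile of the distance inside the window.

\end{document}
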